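\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Optimal Global Inversion of Extension-Projection Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many nearest-point computations does it take to invert a network that has learned a $d$-to-one local diffeomorphism of closed $n$-manifolds? We show that the answer is $d+n$. Puthawala, Lassas, Dokmani\'c, Pankka and de Hoop approximate such maps by networks $T\circ p\circ E$, where $p$ discards $2n+1$ latent coordinates, and invert them on a finite set chosen in advance. We invert them uniformly on the whole target manifold, with $n+1$ latent coordinates and a list of $d+n$ codes that depends only on $n$ and $d$. For every $n\ge1$ and $d\ge2$, fewer codes fail in any latent dimension, and the underlying decomposition fails with fewer coordinates. We also determine how stable the decomposition can be. If the latent variable lies in the unit ball of $\R^k$, $k\ge n+1$, the largest possible reach of the lifted manifold is $d^{-1/k}$, up to constants depending only on the target manifold. For fixed $k$, this gives an inversion procedure with $O(d)$ codes that tolerates errors of that order.
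\end{abstract}

\section{Introduction}

An injective network cannot change the topology of a compact manifold, but an injective network followed by a coordinate projection can. This is the starting point of \cite{PLDPH}, where such networks approximate covering maps. Since a covering is many-to-one, inverting the network means finding an entire fiber. The method of \cite{PLDPH} attaches a few fixed codes to an observation and decodes each of the resulting points by a nearest-point computation.

That method is guaranteed to work for finitely many observations, which must be known before the network is chosen. The restriction has a topological cause: $d$ codes that worked everywhere would number the $d$ sheets continuously, and the covering would be trivial. In this paper we find the exact cost of removing the restriction. We then find the optimal stability of the latent representation as the number of sheets grows.

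\subsection{Network Description}

Throughout, $\cM_1\subset\R^{m_1}$ and $\cM_2\subset\R^{m_2}$ are smooth closed $n$-manifolds, $n\ge1$, and $\cM_2$ is connected. The target $g\colon\cM_1\to\cM_2$ is a smooth local diffeomorphism, hence a covering with some finite number $d$ of sheets. We assume $d\ge2$, since otherwise $g$ is already an embedding.

Let $p$ and $p^\perp$ be the projections of $\R^{m_2}\times\R^k$ onto its first and second factors. We call $k$ the \emph{latent dimension}. An \emph{extension-projection network} is a map
\[
 f=T\circ p\circ E,\qquad T\in\cT,\quad E\in\cE,
\]
where $\cE$ is a family of $C^1$ embeddings $\cM_1\to\R^{m_2+k}$ and $\cT$ is a family of $C^1$ diffeomorphisms of $\R^{m_2}$. Given \emph{codes} $c_1,\dots,c_q\in\R^k$, the computed inverse of a point $y$ is
\begin{equation}\label{eq:X}
 X(y)=\{x_1,\dots,x_q\},\qquad
 x_j\in\argmin_{x\in\cM_1}\big|E(x)-(T^{-1}(y),c_j)\big|.
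\end{equation}
Each code returns one point. All guarantees are required to hold however ties are broken.

\subsection{Comparison to Prior Work}

\subsubsection{Extension-projection networks}

The closest work is \cite{PLDPH}, which builds on the theory of injective flows in \cite{PLDH}. Its Theorem 2 factors $g$ as $p\circ h$ for an embedding $h$ with $k=2n+1$. Its Theorem 3 assumes $m_2\ge3n+1$ and, for a given finite $Y\subset\cM_2$, produces networks for which \eqref{eq:X} with $d$ codes converges on $Y$. There is no assertion about inversion outside $Y$, and no estimate in terms of $d$.

\subsubsection{Embeddings of covering spaces}

Hansen \cite{Hansen} proved that a finite covering of an $n$-manifold embeds over its base in the trivial bundle of rank $n+1$. See \cite{AM} for later work on lifting maps to embeddings. The existence of a lift with $k=n+1$ is therefore classical. Our concern is to find lifts in this dimension that can be decoded by fixed codes, or that are optimally thick.

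We use the connectivity of deleted products of a simplex, due to B\'ar\'any, Shlosman and Sz\H ucs \cite{BSS}; see also \cite{BK}. For free actions of finite groups, the covering number of Definition~\ref{def:chi} and its lower bound through these complexes were studied by Martinez-Figueroa \cite{MF}. What we add is the realization of this number by Euclidean nearest points in dimension $n+1$.

\subsubsection{Thick embeddings and routing}

Gromov and Guth \cite{GG}, extending work of Kolmogorov and Barzdin, construct thick embeddings of complexes by random perturbation at two scales. Their estimate loses logarithmic factors, and their embeddings have no prescribed projection. The last step of our stability proof is a fiberwise version of their second perturbation, with the local lemma used as in \cite{Portnoy}. The idea of applying the local lemma at a rapidly decreasing sequence of scales comes from the packet routing theorem of Leighton, Maggs and Rao \cite{LMR}. When $n=1$, the stability problem is close to the motion planning problem of \cite{DFKMS}.

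\subsection{Our Contribution}

Theorems~\ref{thm:decomp} and \ref{thm:network} replace the finite set of \cite{PLDPH} by all of $\cM_2$, at the price of $n$ additional codes. They use $n+1$ latent coordinates and no condition on $m_2$. Theorem~\ref{thm:sharp} identifies the least number of codes for each individual covering, and shows that $d+n$ and $n+1$ are both optimal in the decomposition. Theorem~\ref{thm:stable} is a sharp quantitative form of Hansen's theorem, uniform in $d$ and $k$. Theorem~\ref{thm:stableinv} turns it into an inversion procedure with an explicit error bound.

\section{Theoretical development}

Conventions are collected in Appendix~\ref{app:terms}. Distances in $\cM_1$, including the Hausdorff distance $d_H$, refer to the Riemannian metric pulled back by $g$.

\subsection{Bistable approximation and universal families}

Let $P$ be the nearest-point projection onto $\cM_2$. As in \cite{PLDPH}, a sequence $f_i\colon\cM_1\to\R^{m_2}$ approximates $g$ \emph{bistably} if $f_i\to g$ uniformly, while $\nabla f_i$ and $(\nabla(P\circ f_i))^{-1}$ are bounded independently of $i$. Convergence to $g$ in $C^1$ implies this after finitely many terms are dropped.

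\begin{definition}[Universal Families]
For $r\in\{0,1\}$, the pair $(\cE,\cT)$ is \emph{$C^r$-universal} if $\cE$ approximates every smooth embedding $\cM_1\to\R^{m_2+k}$ in $C^r$, and $\cT$ approximates every dilation $y\mapsto\lambda y$, $\lambda>0$, in $C^r$ on compact sets.
\end{definition}

The approximation hypotheses of \cite[Theorem 3]{PLDPH} imply $C^0$-universality, which is all that we need for approximation and inversion. We use $C^1$-universality only to obtain bistability. Appendix~\ref{app:hyp} shows why some such strengthening is needed. Standard architectures satisfy it.

\begin{lemma}[Neural ODEs Are Universal]\label{lem:ode}
Let $k\ge n+1$ and $m_1\le m_2+k$. Consider time-one maps of equations $\dot z=v(t,z)$, where $v$ is a $\tanh$ network with one hidden layer. Let $\cT$ consist of these maps in $\R^{m_2}$, and let $\cE$ consist of zero padding followed by these maps in $\R^{m_2+k}$. Then $(\cE,\cT)$ is $C^1$-universal.
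\end{lemma}

See Appendix~\ref{app:hyp} for the proof. The condition $m_1\le m_2+k$ is necessary for any network that is injective on $\R^{m_1}$.

\subsection{Covering maps and global inversion}

Our first theorem gives a lift in which every point of every fiber is singled out by one of the codes.

\begin{theorem}[Covering Map Decomposition with Fixed Codes]\label{thm:decomp}
There are $c_1,\dots,c_{d+n}\in\R^{n+1}$, depending only on $n$ and $d$, with the following property. For every $g\colon\cM_1\to\cM_2$ with $d$ sheets and every finite $Y\subset\cM_2$, there is a smooth embedding $h=(g,u)\colon\cM_1\to\cM_2\times\R^{n+1}$ such that:
\begin{enumerate}
\item[(i)] for every $x\in\cM_1$ there is an index $j$ with
\[
 |u(x)-c_j|<|u(x')-c_j|\quad\text{for all }x'\ne x\text{ with }g(x')=g(x);
\]
\item[(ii)] $u(g^{-1}(y))=\{c_1,\dots,c_d\}$ for every $y\in Y$.
\end{enumerate}
\end{theorem}

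The proof is in Appendix~\ref{app:decomp}. The code $c_j$ has direction $(1,j,\dots,j^n)$ and length $\Lambda^j$, for a large $\Lambda$. Because the codes lie at different scales, most inequalities in (i) follow from the size of $u$ alone. At each point at most $n+1$ constraints remain, and the direction of $u$ can meet them.

Part (ii) contains the normalization of \cite[Theorem 2]{PLDPH}, since a diffeomorphism of $\R^{n+1}$ carries each $c_j$ to $(j,0,\dots,0)$. Part (i) leads to the main result.

\begin{theorem}[Bistable Approximation with Global Inversion]\label{thm:network}
Let $k=n+1$, let $(\cE,\cT)$ be $C^r$-universal for $r=0$ or $1$, and let $Y\subset\cM_2$ be finite. There are networks $f_i=T_i\circ p\circ E_i$ converging to $g$ in $C^r$ whose inverses \eqref{eq:X}, computed with the $d+n$ codes of Theorem~\ref{thm:decomp}, satisfy
\begin{equation}\label{eq:conv}
 \sup_{y\in\cM_2}d_H\big(X_i(y),g^{-1}(y)\big)\longrightarrow0.
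\end{equation}
At the points of $Y$, the first $d$ codes already give convergence. If $r=1$, the approximation is bistable.
\end{theorem}

The proof is in Appendix~\ref{app:network}.

\subsection{Optimality of the decomposition}

\begin{definition}[Covering Number]\label{def:chi}
Let $\chi(g)$ be the least number of open sets that cover $\cM_1$ and on each of which $g$ is injective.
\end{definition}

Below, $\rho>0$ is the radius fixed in Appendix~\ref{app:terms}. It depends only on $\cM_2$, and distinct points of a fiber are at least $2\rho$ apart.

\begin{theorem}[Least Numbers of Codes and Coordinates]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k$ be arbitrary, $E$ any continuous map and $T$ any homeomorphism. Suppose that \eqref{eq:X} with $q$ codes gives $d_H(X(y),g^{-1}(y))<\rho$ for all $y\in\cM_2$ and all choices of minimizers. Then $q\ge\chi(g)$. Conversely, Theorem~\ref{thm:decomp}(i) and \eqref{eq:conv} can be achieved with $\chi(g)$ codes in $\R^{n+1}$.
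\item[(b)] For all $n\ge1$ and $d\ge2$ there is a $d$-sheeted covering $g$ of connected closed $n$-manifolds such that $\chi(g)=d+n$ and no continuous $u\colon\cM_1\to\R^n$ makes $(g,u)$ injective.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\subsection{Optimal stability}

The networks of Theorem~\ref{thm:network} are bistable as a whole, but their factors are poorly conditioned. The codes have widely different lengths, and $E_i$ stretches by a factor that grows with $i$. We now optimize the conditioning. To rule out gains from rescaling, we confine the latent variable to the closed unit ball $B^k\subset\R^k$. The natural measure of stability is the reach of the lift, which is the distance up to which nearest points are unique.

\begin{theorem}[Optimally Stable Decomposition]\label{thm:stable}
There is $\kappa\in(0,\rho]$, depending only on $\cM_2\subset\R^{m_2}$, with the following property. For every $k\ge n+1$ and every $g$ with $d$ sheets, there is a smooth embedding $h=(g,u)\colon\cM_1\to\cM_2\times B^k$ such that
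\[
 \|\nabla u\|\le\tfrac18,\qquad
 \reach h(\cM_1)\ge\kappa d^{-1/k},\qquad
 |u(x)-u(x')|\ge\kappa d^{-1/k}
\]
whenever $x\ne x'$ and $g(x)=g(x')$. Conversely, every smooth embedding $(g,u)$ into $\cM_2\times B^k$ has reach at most $\kappa^{-1}d^{-1/k}$, and each fiber contains distinct points with $|u(x)-u(x')|\le4d^{-1/k}$.
\end{theorem}

The proof is in Appendices~\ref{app:random} and \ref{app:stable}. Thus, up to a constant, every covering can be stored as efficiently as $d$ parallel copies of $\cM_2$, whatever its monodromy.

This lift can be inverted by alternating projections. Put $\beta=\kappa d^{-1/k}/32$, and let $Z$ be a maximal $\beta$-separated subset of $B^k$. The same set serves for all $d$-sheeted coverings of $\cM_2$, and it has at most $(3/\beta)^k=(96/\kappa)^kd$ elements.

\begin{theorem}[Stable Global Inversion]\label{thm:stableinv}
Let $h$ be the lift of Theorem~\ref{thm:stable}, let $E$ be continuous with $\sup|E-h|\le\eta\le\beta$, and let $D(w)$ denote any minimizer of $|E(\cdot)-w|$. Let $y\in\cM_2$ and $y'\in\R^{m_2}$ satisfy $|y'-y|\le\eta$. For each $z\in Z$, put $x_0=D(y',z)$, and keep $z$ if $|E(x_0)-(y',z)|\le3\beta$. For the codes that are kept, iterate
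\[
 x_{j+1}=D\big(y',p^\perp E(x_j)\big).
\]
The set $X^j$ of $j$-th iterates satisfies
\[
 d_H\big(X^j,g^{-1}(y)\big)\le2^{-j}+32\eta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stableinv}. For $C^1$-universal families we may take $E_i\to h$, $T_i\to\mathrm{id}$ and $y'=T_i^{-1}(y)$. The networks then approximate $g$ bistably, and $\eta\to0$ uniformly in $y$. Noise in the observation simply contributes to $\eta$.

\section{Applications and Implications}

\subsection{Recovery of All Orbits}

In \cite{PLDPH}, inversion is used to recover finitely many preselected orbits of an unknown group action. We can recover all of them from the network alone.

\begin{corollary}[Uniform Recovery of Orbits]\label{cor:orbits}
Let a group $\Sigma$ of order $d$ act freely on $\cM_1$, and let $g$ be a $\Sigma$-invariant local diffeomorphism with $d$ sheets. The networks of Theorem~\ref{thm:network} can be chosen so that
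\[
 \sup_{x\in\cM_1}d_H\big(X_i(f_i(x)),\Sigma x\big)\to0.
\]
\end{corollary}

This is proved in Appendix~\ref{app:network}.

\subsection{Choice of Latent Dimension}

Suppose that the latent values of distinct points in a fiber must lie in $B^k$ and be at least $\tau$ apart, where $0<\tau<\kappa$. By Theorem~\ref{thm:stable},
\[
 k\ge\frac{\log d}{\log(4/\tau)}\ \text{ is necessary, and }\quad
 k\ge\max\Big\{n+1,\frac{\log d}{\log(\kappa/\tau)}\Big\}\ \text{ is sufficient.}
\]
A margin independent of the number of sheets therefore costs $\Theta(\log d)$ latent coordinates.

\section{Conclusion}

Extension-projection networks with $n+1$ latent coordinates can be inverted on the entire target manifold. The least number of codes is $\chi(g)$, whose largest value is $d+n$, and the best reach has order $d^{-1/k}$. We attain these two optima with different lifts, and we do not know whether one lift can attain both.

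\appendix

\section{Definition of Terms}\label{app:terms}

We give $\cM_2$ the metric induced from $\R^{m_2}$, give $\cM_1$ its pullback, and write $\dist$ for geodesic distance. On $\cM_1$ this distance defines the usual topology. For a vector-valued $U$, the quantities $\|\nabla U\|$ and $\|\nabla^2U\|$ are the suprema of $|(U\circ\gamma)'|$ and $|(U\circ\gamma)''|$ over unit-speed geodesics $\gamma$.

A set is \emph{$s$-separated} if its points are at least $s$ apart. By volume comparison, such a subset of a ball of radius $r$ in $\R^k$ has at most $(1+2r/s)^k$ points.

By compactness there are $\rho\in(0,1]$ and $A\ge1$, depending only on $\cM_2$, with the following properties.
\begin{enumerate}
\item[(G1)] Open balls of radius at most $\rho$ in $\cM_2$ are strongly convex and contractible. If $|y-y'|\le\rho$, then $\dist(y,y')\le2|y-y'|$.
\item[(G2)] For $0<s\le r$, an $s$-separated subset of a ball of radius $r$ in $\cM_2$ has at most $A(r/s)^n$ points.
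\item[(G3)] For $0<s\le\rho$ there is a finite cover of $\cM_2$ by open balls $B_\alpha$ of radius $s$, each meeting at most $A$ balls of the cover. It has a subordinate smooth partition of unity with $\sum_\alpha|\nabla^j\phi_\alpha|\le As^{-j}$ for $j=1,2$.
\end{enumerate}
For (G3), normalize radial bump functions centered on a maximal $s/2$-separated set. The preimage of a ball in (G1) consists of $d$ disjoint isometric copies, called its \emph{sheets}. In particular, distinct points of a fiber are at least $2\rho$ apart.

The \emph{reach} of a closed submanifold $S$ of Euclidean space is the supremum of the distances within which every point has a unique nearest point in $S$. By \cite[Theorems 4.8 and 4.18]{Federer}, the nearest-point projection is $2$-Lipschitz within distance $\frac12\reach S$ of $S$, and
\begin{equation}\label{eq:federer}
 \reach S=\inf_{a,b\in S,\ a\ne b}\frac{|b-a|^2}{2\,|(b-a)^{\perp}|},
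\end{equation}
where $(b-a)^\perp$ is the component normal to $T_aS$.

\section{Proofs}

\subsection{Helper Lemma}

Let $\Delta_q$ be the simplex of probability vectors in $\R^q$, with vertices $e_1,\dots,e_q$. A \emph{$q$-labelling} of $g$ is a continuous map $\psi\colon\cM_1\to\Delta_q$ whose values at distinct points of a fiber have disjoint supports. One exists exactly when $\chi(g)\le q$. Indeed, a labelling gives the cover by the sets $\{\psi_j>0\}$, and a partition of unity gives the converse.

Let $\mathcal D(d,q)\subset(\Delta_q)^d$ be the set of tuples with pairwise disjoint supports. For $q\ge d$, this is a cell complex of dimension $q-d$, on which the symmetric group $S_d$ acts freely. It is $(q-d-1)$-connected \cite{BSS,BK}.

\begin{lemma}[Existence of Labellings]\label{lem:label}
For each finite $Y\subset\cM_2$ there is a $(d+n)$-labelling with $\psi(g^{-1}(y))=\{e_1,\dots,e_d\}$ for $y\in Y$. In particular, $d\le\chi(g)\le d+n$.
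\end{lemma}

\begin{proof}
Consider the bundle over $\cM_2$ whose fiber at $y$ consists of the maps $g^{-1}(y)\to\Delta_{d+n}$ with disjointly supported values. Its sections are the labellings, and its fiber $\mathcal D(d,d+n)$ is $(n-1)$-connected. Triangulate $\cM_2$ with $Y$ among the vertices, and prescribe a section at the vertices as required. The bundle is trivial over each simplex. A section on the boundary of a simplex of dimension at most $n$ therefore extends over it, and induction over skeleta gives a global section. The bound $\chi(g)\ge d$ follows by looking at one fiber.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ode} and the Role of the Hypothesis}\label{app:hyp}

\begin{proof}
Since $\cM_2$ is closed, $m_2\ge n+1$, so $m_2+k\ge2n+2$. In this range any two smooth embeddings of a closed $n$-manifold in $\R^{m_2+k}$ are smoothly isotopic, by Whitney's theorem. Such an isotopy is induced by a compactly supported time-dependent vector field \cite[Chapter 8]{Hirsch}. Hence every smooth embedding is zero padding followed by the time-one map of a smooth field. Dilations are time-one maps of linear fields.

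Networks with one hidden $\tanh$ layer approximate smooth fields in $C^1$ on compact sets \cite{Hornik}. They are bounded and globally Lipschitz, so their flows are diffeomorphisms. Gr\"onwall's inequality, applied to the flow and to its linearization, gives $C^1$ convergence of the time-one maps on compact sets.
\end{proof}

In the generality of Theorem~\ref{thm:network}, bistability does not follow from assuming only that $\cE$ approximates embeddings bistably. Let $g$ be the connected double cover of the unit circle in $\R^2$. Let $\cE$ consist of the embeddings $E$ for which $pE$ is either injective or not an immersion.

This family approximates every smooth embedding $h$ bistably. If $p^\perp h$ is constant, then $h\in\cE$. Otherwise choose $t_0$ with $p^\perp h'(t_0)\ne0$. The vector $(0,p^\perp h'(t_0))$ is not normal to $h$, so there is a smooth normal field $\nu$ with $p(h'(t_0)+\nu(t_0))=0$. Take a smooth compactly supported $b$ with $b(0)=0$ and $b'(0)=1$. For small $\epsilon$, the curves
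\[
 h(t)+\epsilon\, b\big((t-t_0)/\epsilon\big)\nu(t)
\]
belong to $\cE$, have bounded derivative, and have nearest-point projection $h(t)$ onto the image of $h$.

However, no sequence $T_ipE_i$ approximates $g$ bistably. Its terms would be immersions, hence simple plane curves, and these cannot wind twice around the origin.

\subsection{Proof of Theorem \ref{thm:decomp}}\label{app:decomp}

The theorem follows by applying the next lemma, with $r=n$, to the labelling of Lemma~\ref{lem:label}. Property (i) makes $u$ injective on fibers, so $(g,u)$ is an injective immersion of a compact manifold.

\begin{lemma}[Realizing a Labelling by Nearest Points]\label{lem:realize}
Let $r\ge0$ and $q=d+r$. There are $c_1,\dots,c_q\in\R^{r+1}$, depending only on $d$ and $r$, such that every $q$-labelling $\psi$ gives a smooth $u\colon\cM_1\to\R^{r+1}$ with property (i) of Theorem~\ref{thm:decomp}. On any prescribed finite collection of fibers on which $\psi$ takes only vertex values, we can arrange that $u(x)=c_j$ when $\psi(x)=e_j$.
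\end{lemma}

\begin{proof}
We construct $u=\Lambda^aw$ from a scalar function $a$ and a vector function $w$.

\emph{(1) The codes.} Let $\theta_j$ be the unit vector in the direction $(1,j,\dots,j^r)$. Any $r+1$ of these vectors are linearly independent. Hence there is $C=C(d,r)\ge1$ such that any system of at most $r+1$ equations $\ip v{\theta_j}=\epsilon_j$, with distinct $j$ and $\epsilon_j\in\{0,1\}$, has a solution with $|v|\le C$. Put
\[
 \delta=C^{-2},\qquad\Lambda=(4/\delta)^3,\qquad c_j=\Lambda^j\theta_j.
\]

\emph{(2) The scale.} The compact sets $F_j=\{\psi_j\ge1/q\}$ cover $\cM_1$, and each meets every fiber at most once. Write
\[
 I(x)=\{j:x\in F_j\}\ \subset\ I^+(x)=\{j:\psi_j(x)>0\}.
\]
There is a smooth $a\colon\cM_1\to\R$ with
\begin{equation}\label{eq:scale}
 \min I^+(x)\le a(x)\le\min I(x).
\end{equation}
Indeed, for $x$ near $x_0$ we have $I(x)\subset I(x_0)\subset I^+(x)$. So the constant $\min I(x_0)$ satisfies \eqref{eq:scale} near $x_0$, and a partition of unity combines these constants.

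\emph{(3) Counting constraints.} Let $G_j$ be the set of $x$ for which there is a point $x'\ne x$ in the same fiber with
\begin{equation}\label{eq:active}
 x'\in F_j,\qquad a(x')-\tfrac13\le a(x)\le j+\tfrac13.
\end{equation}
The pairs of distinct points in a common fiber form a compact set, so $G_j$ is compact. It is disjoint from $F_j$. Call $j$ \emph{active} at $x$ if $x\in F_j\cup G_j$. We claim that at most $r+1$ indices are active at any $x$.

As $x'$ runs over the fiber of $x$, the $d$ sets $I^+(x')$ are nonempty and disjoint. Call their minima \emph{leaders}. Exactly $r$ indices are not leaders, so it suffices to show that at most one leader is active.

Let $j$ be an active leader. Some $x'$ in the fiber satisfies \eqref{eq:active}: if $x\in F_j$, we may take $x'=x$ by \eqref{eq:scale}. Since the leader $j$ belongs to $I^+(x')$, it is the minimum of that set. Since also $j\in I(x')$, inequality \eqref{eq:scale} forces $a(x')=j$. Now \eqref{eq:active} says that $|a(x)-j|\le\frac13$. At most one integer has this property, which proves the claim.

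\emph{(4) The direction.} Let $\mathcal C(x)$ be the convex set of vectors $w\in\R^{r+1}$ with
\[
 |w|\le1,\qquad
 2\ip w{\theta_j}-|w|^2\ge\delta\ \text{ if }x\in F_j,\qquad
 \ip w{\theta_j}\le0\ \text{ if }x\in G_j.
\]
By (1) and (3) there is $v$ with $|v|\le C$ such that $\ip v{\theta_j}$ is $1$ when $x\in F_j$ and $0$ when $x\in G_j$. Then $\delta v\in\mathcal C(x)$, so this set is nonempty.

The sets $F_j$ and $G_j$ are closed, so $\mathcal C(x_0)\subset\mathcal C(x)$ for $x$ near $x_0$. A partition of unity therefore gives a smooth $w$ with $w(x)\in\mathcal C(x)$ everywhere. We may prescribe admissible values at finitely many points, by letting each of these points lie in only one set of the cover. Since every $x$ lies in some $F_j$, we have $|w|\ge\delta/2$.

Put $u=\Lambda^aw$. Suppose that $\psi$ takes vertex values on the fiber of $x$, and that $\psi(x)=e_j$. Then $a(x)=j$, and $x$ lies in none of the sets $G_l$. So we may prescribe $w(x)=\theta_j$, which gives $u(x)=c_j$.

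\emph{(5) Nearest points.} Define
\[
 s_j(x)=|c_j|^2-|u(x)-c_j|^2
 =\Lambda^{a(x)+j}\Big(2\ip{w(x)}{\theta_j}-\Lambda^{a(x)-j}|w(x)|^2\Big).
\]
Let $x'\in F_j$. Since $a(x')\le j$, we have $s_j(x')\ge\delta\Lambda^{a(x')+j}>0$. For another point $x$ in the same fiber there are three cases.
\begin{itemize}
\item If $a(x)<a(x')-\frac13$, then $s_j(x)\le2\Lambda^{a(x)+j}\le\frac\delta2\Lambda^{a(x')+j}$.
\item If $a(x)>j+\frac13$, then $\Lambda^{a(x)-j}|w(x)|\ge2$, so $s_j(x)\le0$.
\item Otherwise $x\in G_j$, so again $s_j(x)\le0$.
\end{itemize}
In each case $s_j(x)<s_j(x')$. Thus $x'$ is the unique minimizer of $|u-c_j|$ in its fiber. The sets $F_j$ cover $\cM_1$, so (i) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:network} and Corollary \ref{cor:orbits}}\label{app:network}

\begin{proof}
Take $u$ from Theorem~\ref{thm:decomp}, and let $h_i=(ig,u)$, which is an embedding. Choose $E_i$ within $1/i$ of $h_i$ in $C^r$. Choose $T_i$ within $i^{-2}$ of $v\mapsto v/i$ in $C^r$ on the closed $1$-neighborhood of $i\cM_2$. Then $|f_i-g|\le2i^{-2}$. If $r=1$, the chain rule also gives $\|\nabla f_i-\nabla g\|\le(i+2)i^{-2}$.

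For $y\in\cM_2$, the map $v\mapsto v+i(y-T_i(v))$ sends the closed ball of radius $1/i$ about $iy$ into itself. By Brouwer's theorem it has a fixed point, which must be $T_i^{-1}(y)$. Hence
\begin{equation}\label{eq:Tinv}
 |T_i^{-1}(y)-iy|\le1/i.
\end{equation}
Let $x_{i,j}$ be a minimizer in \eqref{eq:X}. Comparison with any $x\in g^{-1}(y)$ gives
\begin{equation}\label{eq:compare}
 \Big(i^2|g(x_{i,j})-y|^2+|u(x_{i,j})-c_j|^2\Big)^{1/2}\le|u(x)-c_j|+4/i.
\end{equation}

Suppose that \eqref{eq:conv} fails. Along a subsequence there are points $y_i$, and choices of minimizers, for which the Hausdorff distance stays bounded away from zero. Passing to a further subsequence, we have $y_i\to y$ and $x_{i,j}\to x_j$ for every $j$. The fibers $g^{-1}(y_i)$ converge to $g^{-1}(y)$. By \eqref{eq:compare}, the point $x_j$ lies in $g^{-1}(y)$ and minimizes $|u-c_j|$ there.

By Theorem~\ref{thm:decomp}(i), every point of this fiber is the unique minimizer for some $j$. So the points $x_j$ make up exactly $g^{-1}(y)$, a contradiction. For $y\in Y$, the same argument with $y_i=y$ needs only $j\le d$, by Theorem~\ref{thm:decomp}(ii).

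In the corollary, the fibers of $g$ are the orbits. The argument above used $T_i^{-1}(y)$ only through \eqref{eq:Tinv}. For $y=g(x)$, the point $T_i^{-1}(f_i(x))=pE_i(x)$ satisfies the same bound, so the argument applies unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
(a) Let $\mathcal A_j(y)$ be the nonempty set of minimizers for the code $c_j$, and put
\[
 O_j=\{x\in\cM_1:\dist(x,x')<\rho\text{ for all }x'\in\mathcal A_j(g(x))\}.
\]
The graph of $\mathcal A_j$ is compact, so $O_j$ is open. Distinct points of a fiber are at least $2\rho$ apart, so $g$ is injective on $O_j$. If some $x$ belonged to no $O_j$, we could choose every minimizer for $y=g(x)$ at distance at least $\rho$ from $x$, contrary to the hypothesis. Hence $q\ge\chi(g)$.

For the converse, apply Lemma~\ref{lem:realize} with $r=\chi(g)-d\le n$, pad with zeros, and repeat the proof of Theorem~\ref{thm:network}.

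(b) For $n=1$ take $z\mapsto z^d$ on the circle. If $d$ open sets on which $g$ is injective covered the circle, they would be disjoint, which is impossible. If a continuous real function were injective on fibers, its fiberwise maxima would form a nonempty proper subset that is open and closed. This is also impossible.

Let $n\ge2$. Cover $Q_1=\R P^n$ by the disjoint union of $S^n$ and $d-2$ copies of $\R P^n$. Cover $Q_2=S^1\times S^{n-1}$ by the connected $d$-fold cover of the first factor. Remove a small ball from each $Q_l$, together with its $d$ sheets, and glue along the boundaries. This gives a $d$-sheeted covering of $\cM_2=Q_1\#Q_2$. The total space is connected, since every piece is attached to the connected piece over $Q_2$.

For a double cover of a closed $n$-manifold $V$ with class $\alpha\in H^1(V;\mathbb Z/2)$, the number $\alpha^n[V]$ is a bordism invariant. It is therefore additive under gluings of the above kind. We apply this twice.

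First let $\alpha$ be the class of the double cover of $\cM_2$ formed by the orderings of a fiber modulo even permutations. Over $Q_1$ it is the generator, and over $Q_2$ it is pulled back from a circle. Thus $\alpha^n[\cM_2]=1$. A $q$-labelling defines a map $\cM_2\to\mathcal D(d,q)/S_d$, and $\alpha$ is the pullback of the corresponding sign class. The target has dimension $q-d$, so $q-d\ge n$. With Lemma~\ref{lem:label}, this gives $\chi(g)=d+n$.

Next let $V$ be the manifold of unordered pairs of distinct points in a common fiber, and let $\alpha$ be the class of its double cover by ordered pairs. This manifold is glued from the corresponding manifolds over $Q_1$ and $Q_2$. Over $Q_2$, the class is pulled back from a $1$-manifold. Over $Q_1$, it vanishes on every component except that of antipodal pairs in $S^n$, where it is the generator for $\R P^n$. So $\alpha^n[V]=1$.

If $u\colon\cM_1\to\R^n$ were continuous and injective on fibers, then
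\[
 (x,x')\mapsto\frac{u(x)-u(x')}{|u(x)-u(x')|}
\]
would be an equivariant map to $S^{n-1}$. The class $\alpha$ would then be pulled back from $\R P^{n-1}$, giving $\alpha^n=0$. This is a contradiction.
\end{proof}

\subsection{Random Perturbation of the Sheets}\label{app:random}

Let $k\ge n+1$. We use two standard probabilistic facts; see \cite{AS}.
\begin{itemize}
\item \emph{Chernoff's bound.} If $X$ is a sum of independent indicators, $\mathbb EX\le\mu$ and $0<\gamma\le1$, then $\mathbb P(X\ge(1+\gamma)\mu)\le e^{-\gamma^2\mu/3}$.
\item \emph{The Lov\'asz local lemma.} Consider finitely many events determined by independent variables. Suppose that each has probability at most $\pi$ and shares variables with at most $b$ events, itself included. If $e\pi b\le1$, then some outcome avoids all the events.
\end{itemize}

For $0<s\le\rho$ take the cover in (G3). Assign to each sheet $\tilde B$ over each $B_\alpha$ an independent uniform vector $\xi_{\tilde B}\in B^k$, and define
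\[
 W_s(x)=\sum_{\tilde B\ni x}\phi_{\alpha(\tilde B)}(g(x))\,\xi_{\tilde B}.
\]
Every outcome is smooth, with $|W_s|\le1$ and $\|\nabla^jW_s\|\le As^{-j}$ for $j=1,2$. The values of $W_s$ at the points of a fiber $g^{-1}(y)$ are independent. Separating the largest term shows that each has the law of
\begin{equation}\label{eq:law}
 \lambda\xi+\zeta,\qquad\lambda\ge1/A,
\end{equation}
where $\xi$ is uniform in $B^k$ and independent of $\zeta$. The number $\lambda$ and the law of $\zeta$ are the same throughout the fiber.

We measure the crowding of a map $U\colon\cM_1\to\R^k$ by
\[
 N(U,r)=\max_{y\in\cM_2,\ z\in\R^k}\#\{x\in g^{-1}(y):|U(x)-z|\le r\}.
\]
Balls of radius $r$ about the values of $U$ on a fiber overlap at most $N(U,r)$ times. Comparing volumes gives, for all $r,R>0$,
\begin{equation}\label{eq:doubling}
 N(U,R)\le(1+R/r)^kN(U,r).
\end{equation}
The next lemma passes a bound on crowding to a smaller scale with little loss.

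\begin{lemma}[Refinement of Scale]\label{lem:step}
There is $t_*\ge16$, depending only on $A$, with the following property. Let $\sigma,r>0$, $a\ge1$, $t\ge t_*$, $1\le R\le S\le t^9$ and $S\sigma\le\rho$. Suppose that $U$ is smooth and
\[
 \|\nabla U\|+AR/S\le2A,\qquad N(U,r\sigma)\le(ar)^k.
\]
Then some outcome of $U'=U+R\sigma W_{S\sigma}$ satisfies
\[
 N(U',t\sigma)\le(a't)^k,\qquad a'=a(1+Ar/R)(1+t^{-1/4})^2.
\]
\end{lemma}

\begin{proof}
Put
\[
 \gamma=t^{-1/4},\qquad t_1=(1+\gamma)t,\qquad\mu=\big(at_1(1+Ar/R)\big)^k.
\]
For large $t_*$ we have $t+2A+1\le t_1\le2t$. Let $y$ and $z$ run over maximal $\sigma$-separated subsets of $\cM_2$ and $\R^k$, and set
\[
 X_{y,z}=\#\{x\in g^{-1}(y):|U'(x)-z|\le t_1\sigma\}.
\]
It suffices to achieve $X_{y,z}\le(1+\gamma)\mu$ for all these pairs. Indeed, any $y'$ and $z'$ lie within $\sigma$ of such $y$ and $z$. Lifting a shortest geodesic matches the fibers over $y'$ and $y$, and changes $U'$ by at most $2A\sigma$. Hence $N(U',t\sigma)\le\max X_{y,z}$, while $(1+\gamma)\mu\le(a't)^k$.

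To compute $\mathbb EX_{y,z}$, we may use the same $\zeta$ in \eqref{eq:law} for all points of the fiber. Given $\zeta$, the value $U'(x)$ is uniform in a ball of radius $\lambda R\sigma$ about $U(x)+R\sigma\zeta$. These balls overlap at most $N(U,\lambda R\sigma)$ times. By \eqref{eq:doubling},
\[
 \mathbb EX_{y,z}\le\Big(\frac{t_1}{\lambda R}\Big)^kN(U,\lambda R\sigma)
 \le\Big(at_1\Big(1+\frac r{\lambda R}\Big)\Big)^k\le\mu.
\]
Since $\mu\ge t^k\ge kt$, the event $X_{y,z}>(1+\gamma)\mu$ has probability at most $e^{-k\sqrt t/3}$.

Only points with $|U(x)-z|\le(t_1+R)\sigma$ can contribute to $X_{y,z}$. So only finitely many of the events can occur, and each is determined by the variables of the sheets containing such points. If the events for $(y,z)$ and $(y',z')$ share a variable, then
\[
 \dist(y,y')\le2S\sigma,\qquad
 |z-z'|\le(2t_1+2R+4AS)\sigma\le10At^9\sigma.
\]
For large $t_*$, an event thus shares variables with at most
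\[
 A(2t^9)^n(21At^9)^k\le t^{20k}
\]
events. The local lemma applies once $1+20\log t\le\sqrt t/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}

\begin{proof}
We first spread the sheets evenly at the scale $\sigma=\rho d^{-1/k}$, then separate them, and finally estimate the reach. All constants depend only on $\cM_2$.

\emph{(1) Spreading.} Let $r_0=d^{1/k}$ and $r_{j+1}=r_j^{1/3}$. Let $J$ be the first index with $r_J<t_*^3$. If $J\ge1$, then $r_J\ge t_*\ge16$. In all cases, therefore,
\begin{equation}\label{eq:sum}
 \sum_{j=1}^Jr_j^{-1}\le\sum_{j=1}^Jr_j^{-1/4}\le\sum_{l\ge0}2^{-3^l}<1.
\end{equation}
Start with $U_0=0$ and $a_0=1$, so that $N(U_0,r_0\sigma)=d=(a_0r_0)^k$. For $0\le j<J$, obtain $U_{j+1}$ and $a_{j+1}$ from Lemma~\ref{lem:step} with $r=r_j$, $t=r_{j+1}$ and
\[
 (R_0,S_0)=(r_0,r_0),\qquad(R_j,S_j)=(r_j^2,r_j^3)\quad(j\ge1).
\]
The hypotheses hold at each step. We have $S_j\le r_{j+1}^9$ and $S_j\sigma\le r_0\sigma=\rho$. Moreover, step $j$ increases the gradient by at most $AR_j/S_j$, and $\sum_jR_j/S_j\le2$ by \eqref{eq:sum}.

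By \eqref{eq:sum} again, $a_J\le(1+A)e^{A+2}$. With $K=(1+A)e^{A+2}t_*^3$, the map $U=U_J$ satisfies
\[
 |U|\le2\rho,\qquad\|\nabla U\|\le2A,\qquad
 \|\nabla^2U\|\le2A/\sigma,\qquad N(U,\sigma)\le K^k.
\]

\emph{(2) Separation.} Let $U'=U+\sigma W_\sigma$, so that $\|\nabla U'\|\le3A$, and let $0<\delta<1$. Call a pair of distinct sheets over the same ball $B_\alpha$ \emph{bad} if they contain points $x,x'$ with $g(x)=g(x')$ and $|U'(x)-U'(x')|<\delta\sigma$.

A maximal $\delta\sigma$-separated subset of $B_\alpha$ has at most $A\delta^{-n}$ points. If the pair is bad, its two values over one of these points differ by at most $7A\delta\sigma$. By independence and \eqref{eq:law}, the pair is bad with probability at most
\[
 \pi=A\delta^{-n}(7A^2\delta)^k.
\]

A pair can be bad only if its two values of $U$ over the center of $B_\alpha$ differ by at most $(3+4A)\sigma\le7A\sigma$. Discard all other pairs. By \eqref{eq:doubling}, each sheet belongs to at most $(8AK)^k$ remaining pairs. Intersections of the convex balls $B_\alpha$ are connected, so each sheet meets at most $A$ sheets. Each event therefore involves at most $2A$ variables, and shares variables with at most $b=2A^2(8AK)^k$ events.

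Since $k-n\ge k/(n+1)$,
\[
 e\pi b\le\big(112eA^6K\,\delta^{1/(n+1)}\big)^k.
\]
For $\delta=(112eA^6K)^{-(n+1)}$, the local lemma gives an outcome with no bad pair. Set $u=U'/(24A)$. Then $|u|\le1$, $\|\nabla u\|\le\frac18$ and $\|\nabla^2u\|\le1/\sigma$. The values of $u$ at distinct points of a fiber differ by at least $s=\delta\sigma/(24A)$. In particular, $h=(g,u)$ is an embedding.

\emph{(3) Reach.} We claim that
\begin{equation}\label{eq:local}
 |h(x)-h(x')|\le s/2\quad\Longrightarrow\quad
 \dist(x,x')\le2|h(x)-h(x')|.
\end{equation}
Write $\ell=|h(x)-h(x')|$. By (G1), a geodesic of length at most $2\ell$ joins $g(x)$ to $g(x')$. Its lift from $x$ ends at a point $x''$ in the fiber of $x'$. We have $|u(x'')-u(x')|\le\ell/4+\ell<s$, so $x''=x'$. This proves \eqref{eq:local}.

Let $H=\|\nabla^2h\|$. Since $g$ maps geodesics to geodesics of $\cM_2$, we have $H\le C+1/\sigma$ for a constant $C$. For pairs with $\ell\le s/2$, Taylor's formula and \eqref{eq:local} bound the normal component of the chord by $2H\ell^2$. For the other pairs, we bound it by $\ell$. Formula \eqref{eq:federer} gives
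\[
 \reach h(\cM_1)\ge\min\{1/(4H),\ s/4\}\ge\kappa d^{-1/k}
\]
for a small enough $\kappa$. In particular, $\kappa d^{-1/k}\le s$.

\emph{(4) The converse.} Let $(g,u)$ be any smooth embedding into $\cM_2\times B^k$, with reach $\tau$. Let $s'\le2$ be the least distance between values of $u$ on a given fiber. Then $d\le(1+2/s')^k\le(4/s')^k$, so $s'\le4d^{-1/k}$.

If $\tau\le s'$, we are done. Otherwise, project the segment between the two closest lifted points onto the embedded manifold. This gives a path of length at most $2s'$. The lift does not decrease lengths, so $2\rho\le2s'\le8d^{-1/k}$. Applying \eqref{eq:federer} to a pair of points realizing the Euclidean diameter now gives
\[
 \tau\le\diam\cM_2+2\le4\rho^{-1}(\diam\cM_2+2)\,d^{-1/k}.
\]
Decreasing $\kappa$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stableinv}}\label{app:stableinv}

\begin{proof}
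Suppose that $|E(x_*)-w|\le t$ and $t+\eta\le8\beta$. Then
\[
 |h(D(w))-h(x_*)|\le2(t+\eta)\le16\beta\le s/2,
\]
so \eqref{eq:local} gives
\begin{equation}\label{eq:decode}
 \dist(D(w),x_*)\le4(t+\eta).
\end{equation}

Given $x_*\in g^{-1}(y)$, choose $z\in Z$ within $\beta$ of $u(x_*)$. Then $|E(x_*)-(y',z)|\le3\beta$. So $z$ is kept, and $\dist(x_0,x_*)\le16\beta$ by \eqref{eq:decode}. Conversely, if $z$ is kept, then $|g(x_0)-y|\le5\beta$. By (G1) and path lifting, $x_0$ is within $10\beta$ of some $x_*\in g^{-1}(y)$.

It remains to estimate $t_j=\dist(x_j,x_*)$ when $x_*\in g^{-1}(y)$ and $t_0\le16\beta$. Since $\|\nabla u\|\le\frac18$,
\[
 \big|E(x_*)-(y',p^\perp E(x_j))\big|\le t_j/8+3\eta.
\]
If $t_j\le32\beta$, then \eqref{eq:decode} applies and gives $t_{j+1}\le t_j/2+16\eta\le32\beta$. By induction,
\[
 t_j\le2^{-j}\cdot16\beta+32\eta\le2^{-j}+32\eta.\qedhere
\]
\end{proof}

\end{document}
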